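\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title{Cutoff from Gibbs Samples in Spherical $p$-Spin Glasses, $p\ge3$,\\ up to the Shattering Threshold}
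\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How long does a Markov chain take to turn one sample from a spin glass into a second, independent sample? Worst-case mixing times do not answer this question, because they can be dominated by metastable states that a typical sample never visits.

We answer it to leading order for Langevin diffusion on spherical mixed $p$-spin models whose interactions all have degree at least three, at every inverse temperature below the shattering threshold. Started at a Gibbs sample, the diffusion has total variation cutoff at time $\log N/(2\lambda_*)$, where $\lambda_*$ is the decay rate of the solution of the mode-coupling equation. More generally, started at the empirical measure of $\exp(N^{a+o(1)})$ samples, with $0\le a<1$, it has cutoff at time $(1-a)\log N/(2\lambda_*)$. For pure models, this range extends past the stochastic localization threshold at which the known weak Poincar\'e inequalities stop.

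The main tool is a substitute for positive curvature. After averaging over bridges, the linearized dynamics contracts at any rate below $\lambda_*$, up to an error of bounded Frobenius norm.
\end{abstract}

\tableofcontents

\section{Introduction}

A Markov chain that has reached its stationary distribution is usually kept running in order to produce more samples. The cost of each further sample is the time the chain needs to forget a starting point that was itself drawn from equilibrium. This time can be exponentially smaller than the worst-case mixing time.

\parhead{Data-based initializations.}
More generally, one can start from the empirical measure of $m$ independent samples $x_1,\dots,x_m$ of the target $\mu$. At time $t$ the chain then has law
\[
\nu_t=\frac1m\sum_{i=1}^m P_t(x_i,\cdot),
\]
and one asks when $\nu_t$ is close to $\mu$ with the samples held fixed. This initialization was analyzed for mixtures of well-connected distributions by Koehler and Vuong \cite{KV23}, by Koehler, Lee and Vuong \cite{KLV24}, and by Huang, Mohanty, Rajaraman and Wu \cite[Section 5]{HMRW24}.

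\parhead{Spherical spin glasses.}
The main subject of \cite{HMRW24} is a different family of measures, the spherical spin glasses. In the pure $p$-spin model with $p$ large, three thresholds are met as the inverse temperature $\beta$ increases. At $\beta_{\mathrm{uniq}}$, metastable states appear and worst-case mixing becomes exponentially slow \cite{BJ24}. Up to a larger value $\beta_{\mathrm{SL}}$, the Gibbs measure still satisfies a weak Poincar\'e inequality \cite{HMRW24}. That proof uses stochastic localization and stops at $\beta_{\mathrm{SL}}$. Physics predicts fast equilibrium relaxation up to the still larger dynamical, or \emph{shattering}, threshold $\beta_{\mathrm{sh}}$ \cite{CHS93}.

This paper puts the two subjects of \cite{HMRW24} together.
\begin{quote}
\emph{Exactly how long does Langevin diffusion on a spherical spin glass take to mix from $m$ samples, and how much does a larger $m$ help?}
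\end{quote}

\subsection{Cutoff at the mode-coupling rate}

Let $S_N=\sqrt N\,\mathbb S^{N-1}$, let $\rho$ be its uniform measure, and write $R(x,y)=\la x,y\ra/N$. Fix $\gamma_3,\dots,\gamma_{p_*}\ge0$. For tensors $g^{(p)}$ with i.i.d.\ standard Gaussian entries, set
\[
H(x)=\sum_{p=3}^{p_*}\frac{\gamma_p}{N^{(p-1)/2}}\la g^{(p)},x^{\otimes p}\ra,\qquad
\xi(q)=\sum_{p=3}^{p_*}\gamma_p^2q^p,\qquad d\mu\propto e^{H}d\rho .
\]
\emph{Throughout the paper, $\xi$ has no linear or quadratic term.} Langevin diffusion $(X_t)$ has generator $\cL=\Delta+\nabla H\cdot\nabla$ on $S_N$ and semigroup $P_t$. We assume
\begin{equation}\label{eq:NS}\tag{Non-shattering}
\xi'(q)<\frac q{1-q}\qquad\text{for all }q\in(0,1).
\end{equation}
For $\xi(q)=\beta^2q^p$, this says $\beta^2<\beta_{\mathrm{sh}}^2=(p-1)^{p-1}/(p(p-2)^{p-2})$.

On time intervals that do not grow with $N$, the equilibrium overlap $R(X_0,X_t)$ is described by the \emph{mode-coupling equation}
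\begin{equation}\label{eq:MCT}
\phi'(t)+\phi(t)+\int_0^t\xi'(\phi(t-u))\,\phi'(u)\,du=0,\qquad \phi(0)=1 .
\end{equation}
Under \eqref{eq:NS} its solution decays exponentially (Lemma~\ref{lem:rate}). Define
\[
\lambda_*=-\lim_{t\to\infty}\frac{\log\phi(t)}t\in(0,1],\qquad t_*=\frac{\log N}{2\lambda_*}.
\]
Thus $t_*$ is the time at which \eqref{eq:MCT}, extrapolated far outside the regime in which it is derived, reaches the overlap $N^{-1/2}$ of two independent samples. Our main result is that no statistic at all remembers the starting point for longer.

\begin{theorem}\label{thm:main}
Let $\xi(q)=\sum_{p=3}^{p_*}\gamma_p^2q^p$ satisfy \eqref{eq:NS}. Let $x_1,\dots,x_m$ be independent samples from $\mu$, where $\log(2m)=N^{a+o(1)}$ and $a\in[0,1)$. For each fixed $\alpha>0$, in probability over $H$ and the samples,
\[
\TV(\nu_{\alpha t_*},\mu)\longrightarrow
\begin{cases}1&\text{if }\alpha<1-a,\\ 0&\text{if }\alpha>1-a.\end{cases}
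\]
In particular, the diffusion started at a single Gibbs sample has cutoff at time $t_*$.
\end{theorem}

To leading order, then, polynomially many samples are no more useful than one. Halving the mixing time takes $\exp(N^{1/2+o(1)})$ samples. We also determine how much is remembered before the cutoff.

\begin{theorem}\label{thm:profile}
Let $\xi$ be as in Theorem~\ref{thm:main} and let $X_0\sim\mu$. For fixed $\alpha\in(0,1)$, with probability tending to one,
\[
R(X_0,X_{\alpha t_*})=N^{-\alpha/2+o(1)},\qquad \KL\big(P_{\alpha t_*}(X_0,\cdot)\,\|\,\mu\big)=N^{1-\alpha+o(1)}.
\]
For fixed $\alpha>1$, this relative entropy tends to zero in probability.
\end{theorem}

\begin{remark}
The temperature range is optimal within the strictly replica symmetric phase. If \eqref{eq:NS} fails there, the mixing time from a Gibbs sample is not $O(\log N)$; see Remark~\ref{rem:sharp}.
\end{remark}

\begin{remark}
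Since $\Var_\mu f\le 2t\int|\nabla f|^2d\mu+\Var_\mu P_tf$, Theorem~\ref{thm:main} gives a weak Poincar\'e inequality up to the shattering threshold. With probability tending to one, all smooth $f$ satisfy
\[
\Var_\mu f\le \frac{(1+o(1))\log N}{\lambda_*}\int|\nabla f|^2d\mu+o(1)\,(\sup f-\inf f)^2 .
\]
We do not quantify the last $o(1)$, and we make no claim about how to produce the first sample.
\end{remark}

\subsection{Related work}

\parhead{Sampling from spherical spin glasses.}
Gheissari and Jagannath \cite{GJ19} proved rapid worst-case mixing at sufficiently high temperature. Total variation samplers up to $\beta_{\mathrm{SL}}$ are given in \cite{HMP24,HMRW24}, and the recent account in \cite[Section 1.2]{DHMR26} lists the range between $\beta_{\mathrm{SL}}$ and $\beta_{\mathrm{sh}}$ as unresolved. We know of no published polynomial bound on the mixing time from a Gibbs sample that covers this range. From this line of work we use the planted model and one overlap estimate, which goes back to Huang and Sellke \cite{HS23}.

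\parhead{Mean-field dynamics.}
Equation \eqref{eq:MCT} was derived for the $p$-spin model in \cite{CHS93}. Rigorous limits on bounded time intervals are due to Ben Arous, Dembo and Guionnet \cite{BDG06} and, for Gibbs initial conditions, to Dembo and Subag \cite{DS25}. These use a soft spherical constraint, so we include a short derivation on the sphere. The equation itself is analyzed in \cite{GS95,DGM07}. We claim no novelty for the bounded-time limit or for the exponential decay of $\phi$.

\parhead{Cutoff.}
Salez \cite{Sal25} proved that non-negatively curved diffusions have cutoff under the product condition. This applies to our models at very high temperature, but does not locate the cutoff. See \cite{GGY26} for its use in a spiked matrix model, and \cite{CF24} for the location when curvature equals the spectral gap. Lubetzky and Sly \cite{LS13} expressed the cutoff time of lattice Ising models through an infinite-volume decay rate.

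The closest statement to ours is in a preprint of OpenAI \cite{OAI26}. It gives worst-case cutoff for Glauber dynamics in the Sherrington--Kirkpatrick model for all $\beta<1$, at time $\log N/(2\lambda(\beta))$ for a deterministic rate $\lambda(\beta)$. According to its companion preprint, that model has a spectral gap throughout this range. Our range includes temperatures where the gap is exponentially small.

\parhead{Techniques.}
Replacing a derivative flow by a conditional expectation is an idea of Elworthy and Yor \cite{EY93}. They condition on the path, whereas we condition only on its endpoints. Control of Hessian spectra simultaneously at all points appears in Subag's work \cite{Sub21}. The passage from one sample to many is the soft covering argument of information theory \cite{Wyn75}.

\subsection{Open problems}

\begin{problem}
Does Theorem~\ref{thm:main} hold when $\xi$ has a quadratic term with $\xi''(0)<1$? Our proof uses $\xi(q)=O(|q|^3)$ in several places.
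\end{problem}

\begin{problem}
Is the cutoff window bounded when $m=1$? What is the limiting profile?
\end{problem}

\begin{problem}
Does $\lambda_*$ also determine the mixing time from a uniformly random point? Our argument discards a bounded number of directions, which a macroscopic change of energy could excite.
\end{problem}

\subsection{Organization}
Section~\ref{sec:overview} outlines the proof and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:main} reduces both theorems to a bound on mutual information. Sections~\ref{sec:free}--\ref{sec:finish} prove that bound. Two self-contained calculations are in Appendix~\ref{sec:app}.

\section{Technical overview}\label{sec:overview}

Let $I(t)$ be the mutual information between $X_0$ and $X_t$ given the disorder. Its rate of decrease $J(t)=-I'(t)$ is a Fisher information. The main task is to show that $I(t)\to0$ shortly after $t_*$.

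\parhead{Curvature along bridges.}
Gradients evolve by $\nabla P_Tf(x)=\E_x[Q_T^\top\nabla f(X_T)]$, where $Q_T$ is the damped parallel transport. The Bakry--\'Emery method bounds $Q_T$ path by path, which gives contraction only at very high temperature. However, $Q_T$ enters this formula only through its conditional mean given $X_0$ and $X_T$. We show that, for any $\lambda<\lambda_*$ and a large constant $T$,
\[
\E[Q_T\mid H,X_0,X_T]=A+B,\qquad \|A\|_{\op}\le e^{-\lambda T},\qquad\|B\|_F=O(1).
\]
To see why, average $Q_T$ over many independent bridges with these endpoints. If the bridges are nearly orthogonal away from their ends, the Hessians along them are nearly free. Their fluctuations then cancel, leaving the scalar response $-\phi'$.

We have no control on the directions in which $B$ acts, and they may be unstable. But a Fisher information matrix has bounded operator norm, so $B$ adds only a constant to its trace. This gives $J(t)\lesssim Ne^{-2\lambda t}+1$.

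\parhead{From Fisher information to entropy.}
A small value of $J$ does not rule out many disconnected clusters. To exclude these we treat the disorder as one more variable. After a Gaussian shift, we compare the law of $(X_0,X_t,H)$ with a product measure that satisfies a dimension-free log-Sobolev inequality. This bounds $I(t)$ by $J(t)$ plus a Fisher information with respect to the disorder, and the latter is again controlled by overlaps between bridges. We use this inequality at bounded times to show that bridges decorrelate. We use it again near $t_*$ to finish the upper bound.

\parhead{The lower bound.}
We test with the overlap $R(X_0,X_t)$. Direct concentration bounds work only for $t\le c\log N$. By reversibility, the variance of the overlap is holomorphic in $t$, and the upper bound controls it on a strip of width $t_*$. The two-constants theorem then extends concentration to every time $\alpha t_*$ with $\alpha<1$.

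\section{Preliminaries}\label{sec:prelim}

\parhead{Notation.}
\begin{itemize}
\item $\nabla$ is the gradient on $S_N$, and $\nabla_g$ is the gradient in the disorder $g=(g^{(p)})_p$. The Euclidean gradient and Hessian of $H$ are $\partial H$ and $\partial^2H$.
\item $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a random vector or tensor $Y$, we write $\|Y\|_r=(\E|Y|^r)^{1/r}$, always with $r\ge2$.
\item Constants $c,C>0$ may depend on $\xi$ and on parameters already fixed, but never on $N$. We always take $N$ sufficiently large.
\item An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $N^{-\omega(1)}$.
\end{itemize}

\subsection{The planted model}

Write $H(x)=\la g,s(x)\ra$ with $s(x)=\bigoplus_p\gamma_pN^{-(p-1)/2}x^{\otimes p}$, so that $\la s(x),s(y)\ra=N\xi(R(x,y))$. The differential $Ds(x)$ has bounded operator norm. The degree-$p$ part of $Ds(x)v$ is $\gamma_p$ times a sum of $p$ permutations of $(x/\sqrt N)^{\otimes(p-1)}\otimes v$. Since $p\ge3$, the triangle inequality gives, for any finite measure $\pi$ on pairs $(x,v)$,
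\begin{equation}\label{eq:Ds}
\Big|\int Ds(x)v\,d\pi\Big|^2\le C\iint R(x,x')^2\,|v|\,|v'|\,d\pi\,d\pi .
\end{equation}

In the \emph{planted model}, $X_0\sim\rho$ and $g=\tilde g+s(X_0)$, where $\tilde g$ is an independent standard Gaussian. Then $g$ has density
\[
W=e^{-N\xi(1)/2}\int e^Hd\rho
\]
with respect to the standard Gaussian (\emph{null}) law, and $X_0\sim\mu$ given $g$. We run the diffusion from $X_0$, so that given $g$ it is stationary and reversible. From now on, $\Pr$ and $\E$ refer to this model. Note that $\E W^{-1}=1$.

Integrating \eqref{eq:NS} gives strict replica symmetry:
\begin{equation}\label{eq:RS}
\xi(q)+q+\log(1-q)<0\qquad\text{for all }q\in(0,1).
\end{equation}

\begin{fact}[{\cite[Section 3]{HS23}; see also \cite[Appendix B.3]{HMRW24}}]
Under \eqref{eq:RS}, for each $\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-cN}$,
\[
\int \mathbf 1\{|R(X_0,y)|\ge\delta\}\,e^{H(y)}d\rho(y)\le e^{N\xi(1)/2-cN}.
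\]
\end{fact}

Since $\Pr(W\le e^{-cN/2})\le e^{-cN/2}$, it follows that
\begin{equation}\label{eq:large}
\E\,\mu^{\otimes2}(|R|\ge\delta)\le e^{-c(\delta)N}.
\end{equation}
The following refinement is proved in Appendix~\ref{app:overlap}.

\begin{lemma}\label{lem:static}
Under \eqref{eq:RS}, there are $c,C>0$, depending only on $\xi$, such that the following hold.
\begin{enumerate}
\item[(a)] W.o.p., $\int e^{cNR^2}d\mu^{\otimes2}\le e^{3\log^2N}$.
\item[(b)] W.o.p., for all $M\in[\log^2N,cN]$ and all probability measures $\nu\ll\mu$ with $\nu(d\nu/d\mu>e^M)\le N^{-2}$,
\[
N\int|R|^3d\nu^{\otimes2}\le C\big(M^2/N+\sqrt{M/N}\big).
\]
\item[(c)] $\E\log W\to0$. Hence the planted and null laws of $g$ are at total variation distance $o(1)$.
\end{enumerate}
\end{lemma}

By (c), it suffices to prove our theorems in the planted model. By (a) and the Donsker--Varadhan inequality, every random probability measure $\pi$ on $S_N^2$ satisfies
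\begin{equation}\label{eq:DV}
cN\,\E\int R^2d\pi\le \E\,\KL(\pi\|\mu^{\otimes2})+4\log^2N .
\end{equation}

\subsection{Langevin diffusion}

Let $\kappa=C_0(1+\max_pN^{-1/2}\|g^{(p)}\|_{\mathrm{inj}})$, where $\|\cdot\|_{\mathrm{inj}}$ is the injective norm. For $C_0$ large, $\kappa$ bounds each of
\[
\frac{|\partial H(x)|}{\sqrt N},\qquad \|\partial^2H(x)\|_\op,\qquad \frac{\sqrt N\,\|\partial^2H(x)-\partial^2H(y)\|_\op}{|x-y|},\qquad\|\mathrm{Ric}-\nabla^2H(x)\|_\op
\]
on $S_N$. A net argument and Gaussian concentration give
\begin{equation}\label{eq:kappa}
\E e^{\theta\kappa}\le e^{C\theta+C\theta^2/N}\qquad(\theta\ge0).
\end{equation}
In particular, $\kappa\le \kappa_0$ w.o.p.\ for a constant $\kappa_0$.

With $\Pi_x=\mathrm{Id}-xx^\top/N$ and a Brownian motion $\mathsf B$ in $\mathbb R^N$, the diffusion solves
\[
dX_t=\big(\nabla H(X_t)-\tfrac{N-1}NX_t\big)dt+\sqrt2\,\Pi_{X_t}d\mathsf B_t .
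\]
For $t\ge u$, the process $\la X_u,X_t\ra$ has drift $O(\kappa N)$ and quadratic variation $O(N)$ per unit time. Apply this on a grid of times $u$. For fixed $T,\eta>0$ we get, w.o.p.\ and with $C=C(\xi)$,
\begin{equation}\label{eq:modulus}
|X_u-X_v|^2\le C\eta N\qquad\text{for all }u,v\in[0,T]\text{ with }|u-v|\le\eta .
\end{equation}

The \emph{damped parallel transport} $Q_t:T_{X_0}S_N\to T_{X_t}S_N$ solves the covariant equation $\frac{D}{dt}Q_t=(\nabla^2H-\mathrm{Ric})Q_t$. It is a function of $g$ and the path, and $\|Q_t\|_\op\le e^{\kappa t}$. As an $N\times N$ matrix with $Q_0=\Pi_{X_0}$, it has the It\^o equation
\begin{equation}\label{eq:Q}
dQ=\Big(\partial^2H-\frac{\la X,\partial H\ra+N-1}N\Big)Q\,dt-\frac XN\big(\partial^2H\,X+\partial H\big)^\top Q\,dt-\frac{\sqrt2}NX\,d\mathsf B^\top Q .
\end{equation}
Write $\E_x$ for expectation with $g$ fixed and $X_0=x$.

\begin{fact}[{see \cite[Chapter 2]{Wan14} for (a)--(c)}]\label{fact:diff}
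For smooth $f$ on $S_N$, the following hold.
\begin{enumerate}
\item[(a)] $\nabla P_tf(x)=\E_x[Q_t^\top\nabla f(X_t)]$.
\item[(b)] (Bismut's formula.) $\nabla P_1f(x)=2^{-1/2}\,\E_x[f(X_1)\int_0^1Q_u^\top d\mathsf B_u]$.
\item[(c)] $P_t(x,\cdot)$ satisfies a log-Sobolev inequality with constant $Ce^{C\kappa t}$.
\item[(d)] (Duhamel's formula.) With $f$ held fixed, $\nabla_gP_tf=\int_0^tP_u(Ds\,\nabla P_{t-u}f)\,du$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:conc}
Let $t\le\sqrt N$. Let $F=F(g,X_0,X_t)$ be smooth and integrable, and let $\nabla F$ be its gradient in all three arguments. Then $\|F-\E F\|_r\le C_re^{Ct}\|\nabla F\|_{2r}$, with constants independent of $t$.
\end{lemma}

\begin{proof}
A log-Sobolev inequality with constant $K$ implies $\|f-\E f\|_r\le C\sqrt{Kr}\,\|\nabla f\|_r$ \cite{AS94}. Use this first under $P_t(x,\cdot)$, to compare $F$ with $\bar F(g,x)=\E_xF$. By Fact~\ref{fact:diff}(a,d), $|\nabla\bar F|\le Ce^{C\kappa t}\E_x|\nabla F|$. Use it again for $\bar F$, noting that $(g,X_0)$ is a $C$-Lipschitz image of $(\tilde g,X_0)$. Cauchy--Schwarz and \eqref{eq:kappa} finish the proof.
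\end{proof}

\subsection{Information and bridges}

Let $p_t(x,y)$ be the symmetric density of $P_t(x,\cdot)$ with respect to $\mu$. Define
\[
\ell_t(x,y)=\log p_t(x,y),\qquad \zeta_t(x,y)=\nabla_x\ell_t(x,y).
\]
When their arguments are omitted, these are evaluated at $(X_0,X_t)$. We set
\[
R_t=R(X_0,X_t),\qquad I(t)=\E\,\ell_t,\qquad \sigma_r(t)=\|\zeta_t\|_r,\qquad J(t)=\sigma_2(t)^2 .
\]
Let $\F_t$ be generated by $(g,X_0,X_t)$. A \emph{second bridge} $X'$ on $[0,t]$ is a copy of $X$ that is conditionally independent of $X$ given $\F_t$. Given $\F_t$, the point $X_u$ has $\mu$-density
\begin{equation}\label{eq:bridge}
y\mapsto p_u(X_0,y)\,p_{t-u}(y,X_t)/p_t(X_0,X_t).
\end{equation}

\begin{lemma}\label{lem:score}
Let $1\le u\le t$.
\begin{enumerate}
\item[(a)] For any matrix $B$, $(\E_x|B\zeta_t|^r)^{1/r}\le C_re^\kappa\|B\|_F$. Also $\sigma_r(t)\le\sigma_r(u)\le C_r\sqrt N$.
\item[(b)] $I(u)=I(t)+\int_u^tJ$, and $\|\ell_u-\ell_t\|_r\le C_r(1+\int_u^t\sigma_{2r}^2)$.
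\item[(c)] $\E e^{-\ell_t}=\E e^{\ell_t-\ell_u}=1$. In particular, $\E\,\ell_t^+\le I(t)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bismut's formula for $P_{t-1}f$ shows that $\zeta_t=\E_x[2^{-1/2}\int_0^1Q_v^\top d\mathsf B_v\mid X_t]$. The Burkholder--Davis--Gundy (BDG) inequality gives the first bound in (a). Differentiating the Chapman--Kolmogorov equation gives $\zeta_t=\E[\zeta_u\mid\F_t]$, and so the monotonicity.

Given $g$ and $X_t=y$, the diffusion acquires the extra drift $2\zeta_{t-v}(X_v,y)$ at time $v$. Since $\partial_t\ell_t=\cL\ell_t+|\zeta_t|^2$, It\^o's formula gives
\[
d\,\ell_{t-v}(X_v,y)=|\zeta_{t-v}(X_v,y)|^2dv+\sqrt2\,\la\zeta_{t-v}(X_v,y),d\hat{\mathsf B}_v\ra
\]
for a Brownian motion $\hat{\mathsf B}$ of the conditioned process. Integrate over $[0,t-u]$, apply BDG, and reverse time to get (b). The identities in (c) follow by integrating against the densities of $(X_0,X_t)$ and $(X_0,X_u,X_t)$.
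\end{proof}

\section{Cutoff for spherical $p$-spin models}\label{sec:main}

Let $\phi_N(t)=\E R_t$. We deduce the main theorems from the next three statements.

\begin{lemma}[Proved in Section~\ref{sec:free}]\label{lem:limit}
Equation \eqref{eq:MCT} has a unique $C^1$ solution $\phi$, and $\phi_N\to\phi$ locally uniformly.
\end{lemma}

\begin{lemma}[Proved in Appendix~\ref{app:rate}]\label{lem:rate}
Under \eqref{eq:NS}, the limit $\lambda_*$ exists and lies in $(0,1]$. Both $\phi(t)$ and $-\phi'(t)$ lie in $[0,e^{-\lambda_*t}]$.
\end{lemma}

\begin{proposition}[Proved in Section~\ref{sec:finish}]\label{prop:info}
Assume \eqref{eq:NS}.
\begin{enumerate}
\item[(a)] For each $\lambda\in(0,\lambda_*)$ there is $C$ such that $I(t)\le C(Ne^{-2\lambda t}+\log^2N)$ for all $t\ge1$.
\item[(b)] $I(\alpha t_*)\to0$ for each $\alpha>1$.
\end{enumerate}
\end{proposition}

We first show that the upper bound (a) forces the overlap to concentrate.

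\begin{lemma}\label{lem:lower}
For $\alpha\in(0,1)$, we have $\phi_N(\alpha t_*)=N^{-\alpha/2+o(1)}$ and $\Var R_{\alpha t_*}=o(\phi_N(\alpha t_*)^2)$.
\end{lemma}

\begin{proof}
Let $\psi_N(t)=\E R_t^2$. We have
\[
\phi_N(t)=\frac1N\sum_i\E\la x_i,P_tx_i\ra_{L^2(\mu)},\qquad \psi_N(t)=\frac1{N^2}\sum_{i,j}\E\la x_ix_j,P_t(x_ix_j)\ra_{L^2(\mu)},
\]
where $x_i$ here denotes a coordinate function. By the spectral theorem, both are Laplace transforms of probability measures on $[0,\infty)$. Jensen's inequality gives $\phi_N(t)\ge\phi_N(T)^{t/T}$ for $t\ge T$. Taking $T$ large and using Lemma~\ref{lem:limit}, we get $\phi_N(\alpha t_*)\ge N^{-\alpha/2-o(1)}$. In the other direction, \eqref{eq:DV} and Proposition~\ref{prop:info}(a) give, for each $\lambda<\lambda_*$,
\begin{equation}\label{eq:psi}
\phi_N(t)^2\le\psi_N(t)\le Ce^{-2\lambda t}\qquad(0\le t\le t_*).
\end{equation}
This proves the first claim.

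The variance $V=\psi_N-\phi_N^2$ extends holomorphically to $\operatorname{Re}z>0$, with $|V(z)|\le2\psi_N(\operatorname{Re}z)$. Put $F(z)=N^zV(zt_*)$. By \eqref{eq:psi}, $|F|\le CN^{1-\lambda/\lambda_*}$ on the strip $0<\operatorname{Re}z<1$. Lemma~\ref{lem:conc} gives $V(t)\le Ce^{Ct}/N$ for real $t\le t_*$. So $|F|\le N^{-1/2}$ on the segment $[\delta/2,\delta]$, for a small constant $\delta\in(0,\alpha)$.

Let $\theta>0$ be the harmonic measure of this segment, seen from $\alpha$, in the slit strip. It depends on neither $N$ nor $\lambda$. The maximum principle for the subharmonic function $\log|F|$ (the two-constants theorem) yields
\[
|F(\alpha)|\le N^{-\theta/2}\big(CN^{1-\lambda/\lambda_*}\big)^{1-\theta}.
\]
For $\lambda$ close to $\lambda_*$, this gives $V(\alpha t_*)\le N^{-\alpha-\theta/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $t=\alpha t_*$. The claim about $R_t$ follows from Lemma~\ref{lem:lower} and Chebyshev's inequality. The relative entropy has mean $I(t)$, so its upper bounds follow from Proposition~\ref{prop:info}. For its lower bound, use
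\[
\KL(P_t(X_0,\cdot)\|\mu)\ge cN\,\E[R_t^2\mid g,X_0]-\log\int e^{cNR(X_0,y)^2}d\mu(y).
\]
With probability tending to one, the first term is at least $N^{1-\alpha-o(1)}$ by Lemma~\ref{lem:lower}, and the logarithm is at most $4\log^2N$ by Lemma~\ref{lem:static}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\alpha t_*$. If $\alpha<1-a$, pick $\alpha'\in(\alpha,1-a)$ and let
\[
\mathcal A=\{y:\max_iR(x_i,y)\ge N^{-\alpha'/2}\}.
\]
By Lemma~\ref{lem:lower}, $\E\nu_t(\mathcal A)\to1$. By Lemma~\ref{lem:static}(a), w.o.p.\ $\E[\mu(\mathcal A)\mid g]\le m\exp(3\log^2N-cN^{1-\alpha'})\to0$. So the distance tends to one.

Now let $\alpha>1-a$. If $a=0$, use Proposition~\ref{prop:info}(b), Pinsker's inequality and the convexity of $\TV$. If $a>0$, note that $\nu_t$ has density $m^{-1}\sum_ip_t(x_i,y)$, whose mean over the samples is one. Split $p_t$ according to whether $p_t\le\sqrt m$. For each $y$, the average of the bounded parts has variance at most $m^{-1/2}$. The other parts have expected total mass $\Pr(\ell_t>\frac12\log m)$. Therefore
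\[
\E\,\TV(\nu_t,\mu)\le m^{-1/4}+\frac{2(I(t)+1)}{\log m},
\]
which tends to zero by Proposition~\ref{prop:info}(a).
\end{proof}

\begin{remark}\label{rem:sharp}
Suppose \eqref{eq:RS} holds and \eqref{eq:NS} fails. Lemmas~\ref{lem:static}, \ref{lem:conc} and \ref{lem:limit} still apply, and now $\phi(\infty)>0$ by \cite[Proposition 1.4]{DGM07}. Let $t=A\log N$ for any constant $A$. The Jensen step above gives $\phi_N(t)\ge N^{-o(1)}$. The two-constants step, with the trivial bound $|V|\le2$, gives $V(t)\le N^{-c}$. So $R_t\ge N^{-o(1)}$ with probability tending to one, and $\TV(P_t(X_0,\cdot),\mu)\to1$ in probability.
\end{remark}

\section{Parallel transport and free probability}\label{sec:free}

This section compares $Q_T$ with an explicit operator, at any temperature. The comparison must hold for bridges, which depend on $g$ in a complicated way. We therefore prove it simultaneously for all configurations of points.

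\subsection{The free model}

Choose vectors $h(x)$ in a real Hilbert space with $\la h(x),h(y)\ra=\xi''(R(x,y))$. On the full Fock space, let $w(x)$ be the sum of the creation and annihilation operators of $h(x)$. Then $\|w(x)\|\le C$ and $\|w(x)-w(y)\|\le C|x-y|/\sqrt N$. Let $\Omega$ be the vacuum vector and $\tau$ the vacuum state.

\begin{fact}\label{fact:free}
\begin{enumerate}
\item[(a)] \cite{HT05,Sch05} Take a fixed noncommutative polynomial in independent GOE matrices with off-diagonal variance $1/N$. Its operator norm and normalized trace converge in probability to those of the same polynomial in free standard semicircular elements.
\item[(b)] \cite{Boz91}, \cite[Theorem 5.3.4]{BS98} Let $y$ lie in the $C^*$-algebra generated by the $w(x)$, and let $f_n$ be the degree-$n$ component of $y\Omega$. Then $\|y\|\le\sum_n(n+1)|f_n|$.
\end{enumerate}
\end{fact}

Set $z_0=1+\xi'(1)$. Along a continuous path $X$, define
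\[
\partial_tq_{t,u}=(w(X_t)-z_0)\,q_{t,u},\qquad q_{u,u}=1,\qquad G(t,u)=\tau(q_{t,u}).
\]
Expand $q_{t,u}$ in its time-ordered series, which converges absolutely, and apply it to $\Omega$. Each annihilator cancels the most recent surviving creator. So $G$ is a sum over noncrossing pairings, and it depends continuously, in the supremum norm, on the kernel $\xi''(R(X_v,X_{v'}))$. In general, the letters between two consecutive surviving creators form a noncrossing pairing. Hence the degree-$n$ component of $q_{t,u}\Omega$ is
\begin{equation}\label{eq:wick}
\int_{u<u_1<\dots<u_n<t}G(t,u_n)G(u_n,u_{n-1})\cdots G(u_1,u)\;h(X_{u_n})\otimes\dots\otimes h(X_{u_1})\,du_1\cdots du_n .
\end{equation}
Pairing the case $n=1$ with $h(X_t)$ gives
\begin{equation}\label{eq:dyson}
\partial_tG(t,u)=-z_0G(t,u)+\int_u^t\xi''(R(X_t,X_v))\,G(t,v)G(v,u)\,dv .
\end{equation}

\subsection{Freeness up to bounded rank}

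Let $\mathsf s_j(Y)$ denote the $j$th largest singular value of $Y$.

\begin{lemma}\label{lem:uniform}
Fix a noncommutative polynomial $\mathfrak p$ in $n$ variables and $\eps>0$. There is a constant $j$ such that w.o.p., for all $x_1,\dots,x_n\in S_N$, the matrix $Y=\mathfrak p(\partial^2H(x_1),\dots,\partial^2H(x_n))$ and the operator $y=\mathfrak p(w(x_1),\dots,w(x_n))$ satisfy
\[
\mathsf s_j(Y)\le\|y\|+\eps,\qquad |N^{-1}\Tr Y-\tau(y)|\le\eps .
\]
\end{lemma}

\begin{proof}
Planting adds to each Hessian a matrix of rank at most one and bounded norm. So we may work in the null model. We restrict to the event $\kappa\le\kappa_0$, on which $\|Y\|_\op\le C$.

Fix the points, and compress the Hessians to a subspace of codimension $n$ orthogonal to all of them. This changes $Y$ by a matrix of bounded rank. The compressed Hessians at $x_i$ and $x_l$ are jointly Gaussian, and their $(a,b)$ and $(c,d)$ entries have covariance
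\[
\xi''(R(x_i,x_l))\,(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/N .
\]
They are thus linear combinations of $n$ independent GOE matrices, with coefficients in a fixed compact set. By equicontinuity, Fact~\ref{fact:free}(a) holds uniformly in these coefficients. Let
\[
F_j(Y)=\Big(\frac1j\sum_{i\le j}\mathsf s_i(Y)^2\Big)^{1/2}.
\]
For every large constant $j$, it follows that $F_j(Y)\le\|y\|+\eps/4$ with probability at least $1/2$.

The function $F_j$ is a norm, and $\mathsf s_j\le F_j\le j^{-1/2}\|\cdot\|_F$. On $\{\kappa\le\kappa_0\}$, the map $g\mapsto Y$ is $C/\sqrt N$-Lipschitz in Frobenius norm. Gaussian isoperimetry therefore gives
\[
\Pr_{\mathrm{null}}\big(\kappa\le\kappa_0,\ \mathsf s_j(Y)>\|y\|+\eps/2\big)\le e^{-cjN},
\]
with $c$ independent of $j$. The normalized trace is $C/N$-Lipschitz, so for it the same argument gives $e^{-cN^2}$.

Finally, take a net of $S_N^n$ whose mesh is a small multiple of $\sqrt N$, so that rounding changes $Y$ and $y$ by at most $\eps/4$ in operator norm. It has $e^{CN}$ points, with $C$ independent of $j$. Choose $j>2C/c$ and take a union bound.
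\end{proof}

\begin{lemma}\label{lem:paths}
Fix $T,\eps>0$ and $k\ge1$. Let $X^1,\dots,X^k$ be arbitrarily coupled paths on $[0,T]$ such that each $(g,X^i)$ has the law of $(g,X)$. Let $Q^i$ and $q^i$ be $Q_T$ and $q_{T,0}$ along $X^i$. Then $\E|N^{-1}\Tr Q^1-\tau(q^1)|\to0$, and
\[
\frac1k\sum_iQ^i=A+B,\qquad \|A\|_\op\le\Big\|\frac1k\sum_iq^i\Big\|+\eps,\qquad \E\|B\|_F^r\le C_r\ \text{ for all }r .
\]
\end{lemma}

\begin{proof}
Let $\tilde Q_t$ solve $\tilde Q'=(\partial^2H(X_t)-z_0)\tilde Q$ with $\tilde Q_0=\mathrm{Id}$, so that $\|Q_0-\tilde Q_0\|_F=1$. Equation \eqref{eq:Q} differs from this equation by three terms.
\begin{itemize}
\item A scalar multiple of $Q$, of Frobenius norm at most $e^{\kappa T}|\la X_t,\partial H(X_t)\ra-N\xi'(1)-1|/\sqrt N$. By stationarity and planting, $\la X_t,\partial H(X_t)\ra$ is Gaussian with mean $N\xi'(1)$ and variance $O(N)$.
\item A rank-one drift, of norm at most $2\kappa e^{\kappa T}$.
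\item A martingale, whose Frobenius quadratic variation grows at rate $2\|Q\|_F^2/N\le2e^{2\kappa T}$.
\end{itemize}
By BDG, Gronwall's inequality and \eqref{eq:kappa}, every moment of $\|Q_T-\tilde Q_T\|_F$ is bounded.

By \eqref{eq:modulus}, we can choose a small constant step $\eta$ such that w.o.p.\ $\tilde Q_T$ is within $\eps/3$, in operator norm, of the ordered product $\prod_l(\mathrm{Id}+\eta(\partial^2H(X_{l\eta})-z_0))$. The same holds for $q_{T,0}$ with $w$ in place of $\partial^2H$. The average of the $k$ products is a fixed polynomial, so Lemma~\ref{lem:uniform} applies to it. Hence w.o.p.\ only a bounded number of singular values of $k^{-1}\sum_i\tilde Q_T^i$ exceed $\|k^{-1}\sum_iq^i\|+\eps$, and these are at most $C$.

Put the corresponding singular components into $B$, together with $k^{-1}\sum_i(Q^i-\tilde Q^i_T)$. On the exceptional event take $A=0$, which is harmless since $\|Q^i\|_F\le\sqrt Ne^{\kappa T}$. The claim about traces follows from the same approximations, because $\eps$ is arbitrary and $|\Tr Y|\le\sqrt N\|Y\|_F$.
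\end{proof}

\subsection{The mode-coupling equation}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Uniqueness follows from Gronwall's inequality for the pair $(\phi,\phi')$. By Fact~\ref{fact:diff}(a),
\[
-\phi_N'(t)=\frac1N\sum_i\E\int\la\nabla x_i,\nabla P_tx_i\ra\,d\mu=\frac1N\E\Tr Q_t .
\]
This is bounded on compact intervals. Let $\phi$ be a locally uniform subsequential limit of $\phi_N$.

By Lemma~\ref{lem:conc} and \eqref{eq:modulus}, w.o.p.\ $R(X_u,X_v)$ is within any given constant of $\phi(|u-v|)$, uniformly on $[0,T]^2$. By continuity in the kernel, $G(t,u)$ converges in the same sense to a deterministic function $\bar G(t-u)$. Lemma~\ref{lem:paths} gives $\bar G=-\phi'$.

Put $\Sigma=\xi'\circ\phi$, so that $\Sigma'=-\xi''(\phi)\bar G$ and $z_0=1+\Sigma(0)$. Writing $*$ for convolution on $[0,\infty)$, equation \eqref{eq:dyson} becomes
\[
\bar G'=-\bar G-\Sigma(0)\bar G-\Sigma'*\bar G=\phi'-(\Sigma*\bar G)' .
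\]
Integrating from $\bar G(0)=\phi(0)=1$ gives $\bar G=\phi-\Sigma*\bar G$, which is \eqref{eq:MCT}.
\end{proof}

The proof and Lemma~\ref{lem:rate} also show that, under \eqref{eq:NS} and for fixed $T$, w.o.p.
\begin{equation}\label{eq:G}
|G(t,u)|\le2e^{-\lambda_*(t-u)}\qquad\text{for all }0\le u\le t\le T .
\end{equation}

\section{A log-Sobolev inequality in the disorder}\label{sec:lsi}

From now on we assume \eqref{eq:NS}. In Lemmas~\ref{lem:U}--\ref{lem:sublinear}, the constant $C$ depends only on $\xi$.

\subsection{Bounding entropy by Fisher information}

Let $U_t=\nabla_g\log(p_t/W)$, evaluated at $(X_0,X_t)$. For a second bridge $X'$ on $[0,t]$, set
\[
\Gamma_t=\int_0^{t/2}Ds(X_u)\,\zeta_{t-u}(X_u,X_t)\,du,\qquad b(t)=N\,\E|R(X_{t/2},X'_{t/2})|^3 .
\]

\begin{lemma}\label{lem:U}
Let $\Gamma_t^{\leftarrow}$ be the value of $\Gamma_t$ on the reversed path $(X_{t-u})_{u\le t}$. Then
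\[
U_t=\E[\Gamma_t+\Gamma^{\leftarrow}_t-s(X_{t/2})\mid\F_t].
\]
Consequently $\|U_t\|_2^2\le C\|\E[\Gamma_t\mid\F_t]\|_2^2+Cb(t)$.
\end{lemma}

\begin{proof}
Let $Z=\int e^Hd\rho$, which is a constant multiple of $W$. Let $k(x,\cdot)$ be the $\rho$-density of $P_{t/2}(x,\cdot)$. Then
\[
p_t(x,y)/Z=\int k(x,v)\,k(y,v)\,e^{-H(v)}d\rho(v).
\]
Differentiate the three factors in $g$. For the first, use Fact~\ref{fact:diff}(d) with $f=k(y,\cdot)e^{-H}=p_{t/2}(\cdot,y)/Z$. Its contribution is
\[
\frac1Z\int_0^{t/2}\!\!\int p_u(x,v)\,Ds(v)\,\nabla_vp_{t-u}(v,y)\,d\mu(v)\,du .
\]
After division by $p_t(x,y)/Z$, this is $\E[\Gamma_t\mid\F_t]$ by \eqref{eq:bridge}. The second factor is symmetric to the first, and the third gives $-\E[s(X_{t/2})\mid\F_t]$. The squared $L^2$ norm of this last term is $N\E\,\xi(R(X_{t/2},X'_{t/2}))\le Cb(t)$.
\end{proof}

\begin{lemma}\label{lem:lsi}
For $t\ge2$, let
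\[
\Theta(t)=J(t)+\|\E[\Gamma_t\mid\F_t]\|_2^2+b(t)+N\E|R_t|^3 .
\]
Then $I(t)\le C\Theta(t)+o(1)$ and $N\E R_t^2\le C(1+\Theta(t))$, uniformly in $t$. In particular, $I(2)\le CN$.
\end{lemma}

\begin{proof}
With respect to $\rho\otimes\rho\otimes\mathcal N(0,\mathrm{Id})$, the triple $(X_0,X_t,g)$ has density $e^{H(x)+H(y)-N\xi(1)}p_t(x,y)/W$. Substitute $g=g'+s(x)+s(y)$. Completing the square shows that, with respect to the same product measure, $(X_0,X_t,g')$ has density
\[
f=e^{N\xi(R(x,y))}\,p_t(x,y)/W .
\]
Here $p_t$ and $W$ are evaluated at $g$. We have $\nabla_{g'}\log f=U_t$ and, at fixed $g'$,
\[
\nabla_x\log f=\xi'(R)\,\Pi_xy+\zeta_t(x,y)+Ds(x)^\top U_t .
\]
The gradient in $y$ is symmetric. The product measure satisfies a dimension-free log-Sobolev inequality, and $\xi'(R)^2\le C|R|^3$. So Lemma~\ref{lem:U} gives $\E\log f\le C\Theta(t)$.

The first claim follows from $\E\log f=I(t)-\E\log W+N\E\,\xi(R_t)$ and Lemma~\ref{lem:static}(c). The second follows from Donsker--Varadhan, since $\int e^{NR^2/4}d\rho^{\otimes2}\le\sqrt2$. Finally, $\Theta(2)\le CN$ by Lemma~\ref{lem:score}(a).
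\end{proof}

\subsection{Bridges decorrelate}

\begin{lemma}\label{lem:sublinear}
$\lim_{t\to\infty}\limsup_{N\to\infty}I(t)/N=0$.
\end{lemma}

\begin{proof}
Fix $t\ge16$. Since $J$ is nonincreasing and $\int_2^\infty J\le CN$, we have $J(u)\le CN/t$ for $u\ge t/4$.

We first bound $b(t)$. The point is that conditional means move slowly in the middle of a bridge, although the path itself decorrelates quickly. Let $\varphi(x)=x\otimes x/N$ and $\Phi_u=\E[\varphi(X_u)\mid\F_t]$. Then $\|\Phi_u\|_2^2=\E R(X_u,X_u')^2$. Differentiating \eqref{eq:bridge} and integrating by parts gives
\[
\frac{d}{du}\Phi_u=\E\big[D\varphi(X_u)\big(\zeta_{t-u}(X_u,X_t)-\zeta_u(X_u,X_0)\big)\,\big|\,\F_t\big].
\]
As $\|D\varphi\|_\op\le2/\sqrt N$, this has $L^2$ norm at most $C/\sqrt t$ for $u\in[t/2,3t/4]$. So, with $L=t^{1/3}$,
\[
\|\Phi_{t/2}\|_2\le\frac{CL}{\sqrt t}+\Big\|\frac1L\int_{t/2}^{t/2+L}\varphi(X_u)\,du\Big\|_2 .
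\]
The square of the last term converges to $L^{-2}\iint_{[0,L]^2}\phi(|u-v|)^2\,du\,dv\le C/L$. Hence $b(t)\le(Ct^{-1/3}+o(1))N$.

Next we bound $\Gamma_t$ using \eqref{eq:Ds}. The overlaps concentrate and $\sigma_4\le C\sqrt N$, so
\[
\|\Gamma_t\|_2^2\le C\iint_{[0,t/2]^2}\phi(|u-v|)^2\sqrt{J(t-u)J(t-v)}\,du\,dv+o(N)\le C\int_{t/2}^tJ+o(N).
\]
Also $\E|R_t|^3\to\phi(t)^3\le Ct^{-1/3}$. Lemma~\ref{lem:lsi} now gives
\[
I(t)\le C\big(I(t/2)-I(t)\big)+(Ct^{-1/3}+o(1))N .
\]
Thus $i(t)=\limsup_NI(t)/N$ satisfies $i(t)\le\frac C{C+1}\,i(t/2)+t^{-1/3}$. It is bounded and nonincreasing, so it tends to zero.
\end{proof}

\begin{corollary}\label{cor:decor}
For each $\delta>0$ there is $L$ such that the following hold.
\begin{enumerate}
\item[(a)] For any $t=t_N\ge L$, w.o.p.\ $\ell_t\le\delta N$ and $|R_t|\le\delta$.
\item[(b)] Fix $T\ge2L$ and let $X'$ be a second bridge on $[0,T]$. W.o.p., $|R(X_u,X'_v)|\le\delta$ for all $u\in[L,T-L]$ and $v\in[0,T]$.
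\end{enumerate}
\end{corollary}

\begin{proof}
Let $\eta=\min(\delta,c(\delta/2)/4)$, with $c(\cdot)$ from \eqref{eq:large}. Choose $L\ge2$ with $I(L)\le\eta N/3$ for large $N$. We have $\nabla_g\ell_L=U_L+\int s\,d\mu$. By Lemmas~\ref{lem:score}(a) and \ref{lem:U}, the full gradient of $\ell_L$ therefore has $L^r$ norm $O(\sqrt N)$ for each $r$. Lemma~\ref{lem:conc} gives $\ell_L\le\eta N/2$ w.o.p. By Lemma~\ref{lem:score}(c), $|\ell_t|\le\eta N$ w.o.p.\ for any $t\ge L$. Now (a) follows from \eqref{eq:large} and
\[
\Pr(|R_t|>\delta)\le\Pr(\ell_t>\eta N)+e^{\eta N}\,\E\mu^{\otimes2}(|R|>\delta).
\]

For (b), fix $u$ and $v$. W.o.p.\ the density \eqref{eq:bridge}, evaluated at $X_u$, is at most $e^{3\eta N}$. The point $X'_v$ is independent of $X_u$ given $\F_T$, and it has law $\mu$ given $g$. Hence
\[
\Pr(|R(X_u,X'_v)|>\delta/2)\le N^{-\omega(1)}+e^{3\eta N}\,\E\mu^{\otimes2}(|R|>\delta/2)=N^{-\omega(1)} .
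\]
Apply this on a fine fixed grid and use \eqref{eq:modulus}.
\end{proof}

\section{Curvature along bridges}\label{sec:curv}

\begin{proposition}\label{prop:curv}
For each $\lambda\in(0,\lambda_*)$ there are a constant $T$ and $\F_T$-measurable matrices $A,B$ such that
\[
\E[Q_T\mid\F_T]=A+B,\qquad \|A\|_\op\le e^{-\lambda T},\qquad \E\|B\|_F^r\le C_r\ \text{ for all }r .
\]
\end{proposition}

Before proving this, we deduce the decay of Fisher information.

\begin{corollary}\label{cor:fisher}
For each $\lambda\in(0,\lambda_*)$ and $r\ge2$, we have $\sigma_r(t)\le C(\sqrt Ne^{-\lambda t}+1)$ for all $t\ge1$.
\end{corollary}

\begin{proof}
Apply Fact~\ref{fact:diff}(a) to $p_{t+T}(\cdot,y)=P_Tp_t(\cdot,y)$, and replace $Q_T$ by its conditional mean. Dividing by $p_{t+T}$ and using \eqref{eq:bridge} gives
\[
\zeta_{t+T}(X_0,X_{t+T})=\E\big[(A+B)^\top\zeta_t(X_T,X_{t+T})\,\big|\,\F_{t+T}\big].
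\]
Given $\F_T$, the matrix $B$ is fixed and $X_{t+T}\sim P_t(X_T,\cdot)$. So Lemma~\ref{lem:score}(a) bounds the $L^r$ norm of $B^\top\zeta_t(X_T,X_{t+T})$ by that of $C_re^\kappa\|B\|_F$, which is $O(1)$. Therefore
\[
\sigma_r(t+T)\le e^{-\lambda T}\sigma_r(t)+C .
\]
Iterate, starting from $\sigma_r\le C\sqrt N$ on $[1,T+1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Choose $\eta\in(0,1)$ with $4\eta<\lambda_*-\lambda$. Choose $\delta$ with $|\xi''|\le\eta^2$ on $[-\delta,\delta]$, which is possible because $\xi''(0)=0$. Take $L$ from Corollary~\ref{cor:decor}. Let $\omega_0=\max(1,\sqrt{\xi''(1)})$, and let $\omega(u)$ equal $\eta$ on $[L,T-L]$ and $\omega_0$ elsewhere. Since $\int_0^T\omega\le2L\omega_0+\eta T$, we can fix $T\ge 2L$ and then $k$ so that
\begin{equation}\label{eq:choice}
2\exp\Big(-\lambda_*T+4\int_0^T\omega\Big)\le\tfrac13e^{-\lambda T},\qquad \frac{2e^{4\omega_0T}}{\sqrt k}\le\tfrac13e^{-\lambda T}.
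\end{equation}

Let $X^1,\dots,X^k$ be independent bridges given $\F_T$. W.o.p., each satisfies \eqref{eq:G}, and Corollary~\ref{cor:decor}(b) gives
\[
|\la h(X^i_u),h(X^l_v)\ra|\le\omega(u)\,\omega(v)\qquad\text{for all }i\ne l\text{ and }u,v\in[0,T].
\]
Let $f_n^i$ be the degree-$n$ component of $q^i\Omega$. In \eqref{eq:wick}, the product of the factors $G$ is at most $2^{n+1}e^{-\lambda_*T}$ in absolute value. Hence, for $i\neq l$,
\[
|\la f^i_n,f^l_n\ra|^{1/2}\le 2^{n+1}e^{-\lambda_*T}\frac{(\int_0^T\omega)^n}{n!},\qquad |f_n^i|\le2^{n+1}\frac{(\omega_0T)^n}{n!}.
\]
The norm of $k^{-1}\sum_if^i_n$ is at most the first bound plus $k^{-1/2}$ times the second. We have $\sum_n(n+1)(2x)^n/n!\le e^{4x}$ for $x\ge0$. So Fact~\ref{fact:free}(b) and \eqref{eq:choice} give, w.o.p.,
\[
\Big\|\frac1k\sum_iq^i\Big\|\le\tfrac23e^{-\lambda T}.
\]

Let $d(Y)$ be the Frobenius distance from $Y$ to the convex set $\{A:\|A\|_\op\le e^{-\lambda T}\}$. By Lemma~\ref{lem:paths} with $\eps=\frac13e^{-\lambda T}$, every moment of $d(k^{-1}\sum_iQ^i)$ is bounded. On the exceptional event we have again used $d\le\sqrt Ne^{\kappa T}$. The function $d$ is convex, and each $Q^i$ has conditional mean $\E[Q_T\mid\F_T]$. By Jensen's inequality, every moment of $d(\E[Q_T\mid\F_T])$ is bounded. Take $A$ to be the nearest point of the convex set.
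\end{proof}

\section{From bounded Fisher information to mixing}\label{sec:finish}

We now prove Proposition~\ref{prop:info}. Fix $\eps\in(0,1/4)$. Choose $\lambda<\lambda_*$ so close to $\lambda_*$ that
\begin{equation}\label{eq:slack}
\sqrt Ne^{-\lambda t}\le N^{-\eps/4}\qquad\text{for }t\ge(1+\eps)t_* .
\end{equation}
By Corollary~\ref{cor:fisher}, each $\sigma_r$ is bounded from time $(1+\eps)t_*$ on. Define
\[
\chi_t(u)=\big\|\E[Ds(X_u)\,\zeta_{t-u}(X_u,X_t)\mid\F_t]\big\|_2 .
\]

\begin{lemma}\label{lem:closed}
Uniformly over $t\in[(1+\eps)t_*,3t_*]$,
\[
I(t)\le CJ(t)+C\Big(\int_0^{t/2}\chi_t(u)\,du\Big)^2+o(1).
\]
\end{lemma}

\begin{proof}
We must remove the last two terms of $\Theta(t)$ from Lemma~\ref{lem:lsi}. Fix a small $\delta>0$. The constants $C$ below do not depend on it.

Let $\nu$ be the law of $X_{t/2}$ given $\F_t$. By \eqref{eq:bridge},
\[
\log\frac{d\nu}{d\mu}(X_{t/2})=\ell_t+\big(\ell_{t/2}(X_0,X_{t/2})-\ell_t\big)+\big(\ell_{t/2}(X_{t/2},X_t)-\ell_t\big).
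\]
By Lemma~\ref{lem:score}(b), Corollary~\ref{cor:fisher} and \eqref{eq:slack}, each bracket has $L^r$ norm at most $C_r(Ne^{-\lambda t}+\log N)\le C_rN^{1/2-\eps/4}$. Put $M=\ell_t^++N^{1/2-\eps/5}$. Markov's inequality shows that w.o.p.\ $\nu(d\nu/d\mu>e^M)\le N^{-2}$. Also $\ell_t\le\delta N$ w.o.p., by Corollary~\ref{cor:decor}(a). Lemma~\ref{lem:static}(b) therefore gives
\[
b(t)\le C\big(\delta\,\E\ell_t^++N^{-2\eps/5}+\sqrt\delta\big)+o(1)\le C\delta I(t)+C\sqrt\delta+o(1).
\]

Corollary~\ref{cor:decor}(a) also gives $N\E|R_t|^3\le\delta N\E R_t^2+o(1)$. Using both bounds of Lemma~\ref{lem:lsi}, we conclude that
\[
b(t)+N\E|R_t|^3\le C\delta\,\Theta(t)+C\sqrt\delta+o(1).
\]
For small $\delta$, the term $C\delta\,\Theta(t)$ can be absorbed. Since $\|\E[\Gamma_t\mid\F_t]\|_2\le\int_0^{t/2}\chi_t$ and $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
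\emph{Part (a).} We always have $\chi_t(u)\le C\sigma_2(t-u)$. At $t=3t_*$ this is bounded for $u\le t/2$. So Lemma~\ref{lem:closed} gives $I(3t_*)\le C\log^2N$. Part (a) follows from Lemma~\ref{lem:score}(b) and Corollary~\ref{cor:fisher}, which holds for every rate below $\lambda_*$.

\emph{A better bound on $\chi$.} Let $t\le2t_*$ and $1\le u\le t/2$. By \eqref{eq:bridge}, the law of $X_u$ given $\F_t$ has expected relative entropy $I(u)+I(t-u)-I(t)\le2I(u)$ with respect to $\mu$. Pick $\lambda'\in(\lambda,\lambda_*)$. Part (a) and \eqref{eq:DV} give
\[
\E R(X_u,X'_u)^2\le Ce^{-2\lambda'u},
\]
and this is trivial for $u\le1$. By \eqref{eq:Ds}, H\"older's inequality and $|R|\le1$,
\begin{align*}
\chi_t(u)^2&\le C\,\E\big[R(X_u,X_u')^2\,|\zeta_{t-u}(X_u,X_t)|\,|\zeta_{t-u}(X'_u,X_t)|\big]\\
&\le C\big(\E R(X_u,X'_u)^2\big)^{1-2/r}\sigma_r(t-u)^2 .
\end{align*}
Fix $r$ with $\lambda'(1-2/r)\ge\lambda$. For $t\in[(1+\eps)t_*,2t_*]$ and $u\le t/2$, we obtain
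\begin{equation}\label{eq:chi}
\chi_t(u)\le Ce^{-\lambda u}\sigma_r(t-u)\le C\big(N^{-\eps/4}+e^{-\lambda u}\big).
\end{equation}
The second inequality uses Corollary~\ref{cor:fisher} and \eqref{eq:slack}.

\emph{Part (b).} By Lemma~\ref{lem:closed} and \eqref{eq:chi}, $I((1+\eps)t_*)\le C$. As $J=-I'$ is nonincreasing,
\[
J((1+2\eps)t_*)\le \frac C{\eps t_*}\longrightarrow0 .
\]
Since $\sigma_{2r}((1+2\eps)t_*)$ is bounded, interpolation gives $\sigma_r((1+2\eps)t_*)\to0$.

Now take $t=(1+3\eps)t_*$. The first bound in \eqref{eq:chi} and the monotonicity of $\sigma_r$ show that $\int_0^{\eps t_*}\chi_t\to0$. The second bound shows that $\int_{\eps t_*}^{t/2}\chi_t\to0$. Lemma~\ref{lem:closed} gives $I((1+3\eps)t_*)\to0$. Since $\eps$ is arbitrary and $I$ is nonincreasing, this proves (b).
\end{proof}

\begin{thebibliography}{DHMR26}\small
\bibitem[AS94]{AS94} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1994.
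\bibitem[BDG06]{BDG06} G. Ben Arous, A. Dembo, and A. Guionnet. Cugliandolo--Kurchan equations for dynamics of spin-glasses. \emph{Probab. Theory Related Fields}, 2006.
\bibitem[BJ24]{BJ24} G. Ben Arous and A. Jagannath. Shattering versus metastability in spin glasses. \emph{Comm. Pure Appl. Math.}, 2024.
\bibitem[Bo\.z91]{Boz91} M. Bo\.zejko. A $q$-deformed probability, Nelson's inequality and central limit theorems. In \emph{Nonlinear Fields: Classical, Random, Semiclassical}, World Scientific, 1991.
\bibitem[BS98]{BS98} P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields}, 1998.
\bibitem[CF24]{CF24} D. Chafa\"{\i} and M. Fathi. On cutoff via rigidity for high dimensional curved diffusions. arXiv:2412.15969.
\bibitem[CHS93]{CHS93} A. Crisanti, H. Horner, and H.-J. Sommers. The spherical $p$-spin interaction spin-glass model: the dynamics. \emph{Z. Phys. B}, 1993.
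\bibitem[DGM07]{DGM07} A. Dembo, A. Guionnet, and C. Mazza. Limiting dynamics for spherical models of spin glasses at high temperature. \emph{J. Stat. Phys.}, 2007.
\bibitem[DHMR26]{DHMR26} H. Du, B. Huang, S. Mohanty, and A. Rajaraman. Sampling from the Sherrington--Kirkpatrick model up to criticality. arXiv:2610.17717.
\bibitem[DS25]{DS25} A. Dembo and E. Subag. Dynamics for spherical spin glasses: Gibbs distributed initial conditions. arXiv:2503.23342.
\bibitem[EY93]{EY93} K. D. Elworthy and M. Yor. Conditional expectations for derivatives of certain stochastic flows. \emph{S\'eminaire de Probabilit\'es XXVII}, 1993.
\bibitem[GGY26]{GGY26} R. Gheissari, C. Grant, and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.
\bibitem[GJ19]{GJ19} R. Gheissari and A. Jagannath. On the spectral gap of spherical spin glass dynamics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2019.
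\bibitem[GS95]{GS95} W. G\"otze and L. Sj\"ogren. General properties of certain non-linear integro-differential equations. \emph{J. Math. Anal. Appl.}, 1995.
\bibitem[HMP24]{HMP24} B. Huang, A. Montanari, and H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint, 2024.
\bibitem[HMRW24]{HMRW24} B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. Preprint, 2024; \emph{STOC}, 2025.
\bibitem[HS23]{HS23} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. Preprint, 2023.
\bibitem[HT05]{HT05} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.}, 2005.
\bibitem[KLV24]{KLV24} F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.
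\bibitem[KV23]{KV23} F. Koehler and T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. Preprint, 2023.
\bibitem[LS13]{LS13} E. Lubetzky and A. Sly. Cutoff for the Ising model on the lattice. \emph{Invent. Math.}, 2013.
\bibitem[OAI26]{OAI26} OpenAI. Cutoff throughout the high-temperature Sherrington--Kirkpatrick phase; and A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase. Preprints, \texttt{github.com/openai/math}, September 2026.
\bibitem[Sal25]{Sal25} J. Salez. Cutoff for non-negatively curved diffusions. arXiv:2501.01304.
\bibitem[Sch05]{Sch05} H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields}, 2005.
\bibitem[Sub21]{Sub21} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
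\bibitem[Wan14]{Wan14} F.-Y. Wang. \emph{Analysis for Diffusion Processes on Riemannian Manifolds}. World Scientific, 2014.
\bibitem[Wyn75]{Wyn75} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 1975.
\end{thebibliography}

\appendix
\section{Deferred calculations}\label{sec:app}

\subsection{Overlaps of many replicas}\label{app:overlap}

Two replicas alone would give the bound $M^{3/2}/\sqrt N$ in Lemma~\ref{lem:static}(b). This is too weak when $M$ is close to $\sqrt N$, so we use about $\sqrt{N/M}$ replicas.

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Choose $\delta_1\in(0,1)$ with $\xi(q)\le q^2/16$ for $|q|\le\delta_1$. For $k$ points with overlaps $R_{il}$, let
\[
F_k=\sum_{i<l}R_{il}^2,\qquad \mathcal G_k=\Big\{\max_{i<l}|R_{il}|\le\delta_1/k\Big\}.
\]
On $\mathcal G_k$, we have $N\sum_{i:\,i<l}R_{il}^2=\la x^l,Ax^l\ra$ for each $l$. Here $A$ depends only on the earlier points and has rank less than $k$. Gershgorin's theorem gives $0\preceq A\preceq2$. By Jensen's inequality over the radius of a standard Gaussian vector, $\int e^{\la x,Ax\ra/8}d\rho$ is at most its Gaussian counterpart, and hence at most $2^{k/2}$. Integrating one point at a time, we obtain
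\[
\E\Big[W^{k-1}\int_{\mathcal G_k}e^{NF_k/16}d\mu^{\otimes k}\Big]=\int_{\mathcal G_k}e^{NF_k/16+N\sum_{i<l}\xi(R_{il})}d\rho^{\otimes k}\le\int_{\mathcal G_k}e^{NF_k/8}d\rho^{\otimes k}\le e^{k^2}.
\]
W.o.p.\ $W\ge e^{-\log^2N}$. So Markov's inequality and a union bound give, w.o.p.,
\begin{equation}\label{eq:replicas}
\int_{\mathcal G_k}e^{NF_k/16}d\mu^{\otimes k}\le e^{k^2+k\log^2N}\qquad\text{for all }2\le k\le N .
\end{equation}
The case $k=2$ and \eqref{eq:large} prove (a). Call its constant $c_1$.

For (b), work on the event where (a) and \eqref{eq:replicas} hold. Let $\bar\nu$ be $\nu$ conditioned on $\{d\nu/d\mu\le e^M\}$. Then $\bar\nu\le2e^M\mu$, and replacing $\nu$ by $\bar\nu$ changes the left side of (b) by $O(1/N)$. Set
\[
\delta=\sqrt{10M/(c_1N)},\qquad k=\lfloor\delta_1/\delta\rfloor .
\]
If $M\le cN$ with $c$ small, then $2\le k\le\sqrt N$. By (a), $\bar\nu^{\otimes2}(|R|>\delta)\le4e^{-5M}\le N^{-3}$. Thus $\bar\nu^{\otimes k}(\mathcal G_k)\ge1-N^{-2}$. Jensen's inequality under $\bar\nu^{\otimes k}(\cdot\mid\mathcal G_k)$ and \eqref{eq:replicas} now give
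\[
N\binom k2\int R^2d\bar\nu^{\otimes2}=N\int F_k\,d\bar\nu^{\otimes k}\le C(k^2+kM).
\]
Hence $N\int R^2d\bar\nu^{\otimes2}\le C(1+M\delta)$. It follows that $N\int|R|^3d\bar\nu^{\otimes2}\le C(\delta+M\delta^2)$, which is (b).

For (c), the Gaussian log-Sobolev inequality gives
\[
\E\log W\le\tfrac12\,\E|\nabla_g\log W|^2=\tfrac N2\,\E\int\xi(R)\,d\mu^{\otimes2}.
\]
This is $o(1)$ by (b) with $\nu=\mu$ and $M=\log^2N$. Pinsker's inequality gives the last claim.
\end{proof}

\subsection{The decay rate}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Each $\phi_N$ is the Laplace transform of a probability measure on $[0,\infty)$, and the limit $\phi$ is continuous. So $\phi(t)=\int e^{-\lambda t}d\pi(\lambda)$ for such a measure $\pi$, with $\int\lambda\,d\pi=-\phi'(0)=1$. Thus $\lambda_*=\min\operatorname{supp}\pi\le1$, and the stated bounds on $\phi$ and $-\phi'$ follow. It remains to show that $\lambda_*>0$.

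With $\bar G=-\phi'$ and $\Sigma=\xi'\circ\phi$, equation \eqref{eq:MCT} reads $\phi=\bar G+\Sigma*\bar G$. Letting $t\to\infty$ shows that $q=\phi(\infty)$ solves $q=\xi'(q)(1-q)$. So $q=0$ by \eqref{eq:NS}. Consequently $\Sigma\le\phi/4$ at all large times.

For $\theta\in(0,1]$, let $\Lambda(T)=\int_0^Te^{\theta t}\phi(t)\,dt$. Integration by parts gives $\int_0^Te^{\theta t}\bar G\le1+\theta\Lambda(T)$. Also $1+\int_0^Te^{\theta t}\Sigma\le K+\Lambda(T)/4$ for some $K\ge1$ independent of $\theta$ and $T$. Therefore
\[
\Lambda(T)\le\big(1+\theta\Lambda(T)\big)\big(K+\Lambda(T)/4\big).
\]
For $\theta=1/(5K)$, this excludes the value $\Lambda(T)=5K$. Since $\Lambda$ is continuous and starts at zero, it stays below $5K$. Hence $\lambda_*\ge\theta>0$.
\end{proof}

\end{document}
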